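# A deterministic asymptotic approximation scheme for bin packing with linear time and constant workspace

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bin packing algorithm of Berghammer and Reuter reaches the factor 3/2 in linear time, using two pointers that move forward through a read-only list. We ask whether resources of this kind permit a better asymptotic factor. For every fixed $\varepsilon>0$ we give a deterministic algorithm with constantly many forward pointers and registers that has asymptotic factor $1+\varepsilon$ and absolute factor 3/2. It runs in linear time if weights are added and compared at unit cost. In contrast, the asymptotic factor is at least 3/2 for every deterministic algorithm that splits the objects into finitely many fixed weight classes, reads each class once in input order, and has a bounded buffer and boundedly many open bins.

*Keywords:* Bin packing; Approximation scheme; Constant workspace; Monotone expander

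## 1. Introduction

In the bin packing problem a list of $n$ weighted objects has to be distributed over as few bins of a common capacity as possible. The problem is NP-hard, and its approximation algorithms are surveyed in [6]. Let opt be the least possible number of bins. An algorithm has *absolute* approximation factor $r$ if it never uses more than $r\cdot\mathrm{opt}$ bins, and *asymptotic* factor $r$ if it uses at most $r\cdot\mathrm{opt}+o(\mathrm{opt})$ bins.

The absolute factor 3/2 is attained by First Fit Decreasing and cannot be improved in polynomial time unless P = NP [16]. Zhang, Cai and Wong [19] and Berghammer and Reuter [4] attained it in linear time. The algorithm of [4] also needs very little memory. It keeps two bins open, and it only ever asks for the next large object (one that fills more than half a bin) or the next small one. Two forward pointers into a read-only list and a few registers therefore suffice.

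Better asymptotic factors are possible in linear time, namely 4/3 [12], 5/4 [3] and $1+\varepsilon$ [9], but these algorithms hold the input in working memory. Online algorithms with boundedly many open bins cannot get below 1.691 [11]. The *number* opt can be estimated within an asymptotic factor $1+\varepsilon$ in constant space by random sampling [2]. Deterministically, this can be done in one pass with $O(\varepsilon^{-1}\log\varepsilon^{-1}\log\mathrm{opt})$ words [7], where the factor $\log\mathrm{opt}$ pays for finding approximate quantiles of the weights. To our knowledge, 3/2 is the best asymptotic factor known for deterministic algorithms with linear time and constant workspace.

In this paper we ask whether 3/2 is a real barrier for such algorithms. It is a barrier for the method of [4], but not for its resources.

- For every $\varepsilon\in(0,\frac12]$, a deterministic algorithm with $(1/\varepsilon)^{O(1)}$ forward pointers and registers achieves asymptotic factor $1+\varepsilon$ and absolute factor 3/2 in $n(1/\varepsilon)^{O(1)}$ unit-cost steps (Theorem 2.1).
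- Suppose that "small" and "large" are replaced by any fixed finite classification of the weights, and that each class is read once in input order. Then no deterministic algorithm with a bounded buffer and boundedly many open bins has asymptotic factor below 3/2, whatever its running time (Theorem 6.1).
- If objects must be copied from the list into the bins and the workspace is constant, then the factor $1+\varepsilon$ requires $\Omega(\varepsilon^{-1/2})$ forward pointers (Theorem 6.2).

Our algorithm never looks for a quantile. Instead, each sufficiently heavy object estimates its own rank by comparing itself with the objects near it in an expander graph. Almost all estimates are good, although we cannot tell which. We use the *monotone* expanders of Bourgain and Yehudayoff [5], so forward pointers can make all the comparisons. The estimates divide these objects into batches of constant size, most of which are scale models of the whole. Each batch is then packed on its own.

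Several ingredients are borrowed. Grouping by rank and adding light objects greedily are due to Fernandez de la Vega and Lueker [9]. Sorting most elements approximately with an expander goes back to Ajtai, Komlós and Szemerédi [1], and Dvir and Wigderson [8] relate monotone expanders to machines with sequential access. The batches are packed by the method of exponential prices [15,18].

Section 2 fixes the machine model and the specification. Section 3 presents a program that computes feasible solutions, and Section 4 refines it to an approximation scheme, assuming good rank estimates. Section 5 supplies these estimates within the resource bounds. The lower bounds follow in Section 6, and Section 7 contains some final remarks.

## 2. The problem specification

We normalize the capacity to 1. An instance is a non-empty list $U$ of $n$ objects with weights $w(u)$, and $w(B)$ is the total weight of a set $B$. A solution is a partition of $U$ into bins of weight at most 1.

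Our programs access the read-only list through *heads*. A head starts at the first object. It can advance by one position, detect the end of the list, and copy the object under it into a register. A register holds an object, a sum of weights, or an integer of $O(\log(n/\varepsilon))$ bits. Head operations, integer arithmetic, and additions and comparisons of weights cost one step each.

The output is write-only. An object in a register can be put into an open bin, and an open bin can be closed for good. Each open bin occupies one register, which holds its weight.

The precondition is
$$\forall u\in U:\ 0<w(u)\le1,\qquad 0<\varepsilon\le\tfrac12,\qquad q=\lceil 9/\varepsilon\rceil. \tag{1}$$
In particular, $q\ge18$. The postcondition on the set $P$ of closed bins is
$$P\text{ is a solution},\qquad |P|\le\tfrac32\,\mathrm{opt},\qquad |P|\le(1+\varepsilon)\,\mathrm{opt}+8q^{10}. \tag{2}$$

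The next three sections prove the following result.

**Theorem 2.1.** *In this model there is a deterministic program that is correct with respect to (1) and (2), uses $q^{O(1)}$ heads and registers, and takes $nq^{O(1)}$ steps. With $2^{q^{O(1)}}$ additional steps and the same bound on the workspace, the term $8q^{10}$ can be replaced by 1.*

An object is *heavy* if $w(u)>1/q$ and *light* otherwise. The number $m$ of heavy objects satisfies
$$m\le q\cdot\mathrm{opt}. \tag{3}$$
We identify the heavy objects, in input order, with the elements of $[m]=\{1,\dots,m\}$, and we use the constants
$$k=q^2,\qquad g=q^4,\qquad \delta=q^{-8},\qquad m_0=8q^{10}.$$

## 3. An algorithm for feasible solutions

For the moment we leave two components open. The first is a *labelling*, which gives each heavy object a label in $[k]$. Let $C_j$ be the sequence of objects with label $j$, in input order. The second is a procedure PackRound that partitions the objects passed to it into bins of weight at most 1.

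We also use two simple procedures.

- Fetch assigns to each $R_j$, $j\in[k]$, the next $g$ unread objects of $C_j$, or all of them if fewer remain.
- Emit($B$) opens a bin with contents $B$. It adds the unpacked light objects in input order until the next one does not fit or none is left. Then it closes the bin.

```
BinPackingScheme(U, w, q)
  m := number of heavy objects;
  if m < m0 then
     pack the heavy objects by First Fit Decreasing and Emit each bin
  else
     Fetch;
     while |R_1| = ... = |R_k| = g do
        Emit each bin of PackRound(R_1, ..., R_{k-1});
        Emit({u}) for each u in R_k;
        Fetch
     od;
     Emit({u}) for each u that is in some R_j or unread in some C_j
  fi;
  while some light object is unpacked do Emit(∅) od
```

An execution of the body of the first while-loop is called a *round*. Let $b$ be the number of bins closed before the last line is reached.

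**Theorem 3.1.** *For every labelling, BinPackingScheme computes a solution $P$. Moreover, $|P|=b$ or $|P|<\mathrm{opt}/(1-1/q)+1$.*

**Proof.** The closed bins, together with the singletons of the unpacked objects, form a solution. This holds initially and is maintained by every call of Emit. Each heavy object is passed to Emit exactly once, and each call in the last line packs at least one light object. So the program terminates with all objects packed.

If $|P|>b$, then every bin but the last was closed because a light object did not fit. Hence $(|P|-1)(1-1/q)<w(U)\le\mathrm{opt}$. □

## 4. Refinement to an approximation scheme

We first specify PackRound. For $j<k$ let $v_j$ be the greatest weight in $R_j$. A *pattern* is a vector $a$ of $k-1$ non-negative integers with $\sum_j a_jv_j\le1$. Since the objects are heavy, $\sum_j a_j<q$. Let $\beta=q^{-2}$.

```
PackRound(R_1, ..., R_{k-1})
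  x_j := 0 for all j;
  while x_j < g for some j do
     y_j := (if x_j < g then (1-β)^(x_j) else 0) for all j;
     a := a pattern with a·y ≥ (1 - 1/q) max{a'·y : a' a pattern};
     form a bin with min(a_j, g - x_j) new objects from each R_j;
     x_j := min(g, x_j + a_j) for all j
  od
```

The pattern is found by the usual scaling method for knapsack [10]. Let $y^*=\max_j y_j$ and $\pi_j=\lfloor q^2y_j/y^*\rfloor$. Every pattern satisfies $a\cdot\pi<q^3$. For $s\le q^3$ we compute
$$W(0)=0,\qquad W(s)=\min\{W(s-\pi_j)+v_j:\ 1\le\pi_j\le s\},$$
where $\min\emptyset=\infty$. The largest $s$ with $W(s)\le1$ yields a pattern that maximizes $a\cdot\pi$. The rounding loses at most $q\cdot y^*/q^2=y^*/q$ in $a\cdot y$. The maximum of $a'\cdot y$ is at least $y^*$, so this pattern is good enough.

**Theorem 4.1.** *PackRound partitions its objects into at most $(k-1)g$ bins of weight at most 1, using $q^{O(1)}$ steps and registers. If $G\ge1$ copies of each of $v_1,\dots,v_{k-1}$ can be packed together into $z$ bins, then it forms at most $1+(1+5/q)gz/G$ bins.*

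**Proof.** The bins are feasible by the definition of a pattern. They are non-empty because $a\cdot y>0$, so there are at most $(k-1)g$ iterations. The $y_j$ are rationals with $O(g\log q)$ bits, and weights are only added and compared. This proves the first claim.

For the second claim let $Y=\sum_j y_j$. The $z$ given bins are patterns whose products with $y$ add up to $GY$. Hence the chosen pattern satisfies $a\cdot y\ge(1-1/q)GY/z$. From $\beta a_j\le1/q$ we get
$$(1-\beta)^{a_j}\le1-\beta a_j+\tfrac12(\beta a_j)^2\le1-\beta(1-1/q)a_j .$$
Thus an iteration decreases $Y$ by at least $\beta(1-1/q)\,a\cdot y\ge\gamma Y$, where $\gamma=\beta(1-1/q)^2G/z$.

Initially $Y<q^2\le e^q$. At the start of the last iteration, $Y\ge(1-\beta)^g\ge e^{-\beta g/(1-\beta)}$. The number $T$ of iterations therefore satisfies $(T-1)\gamma\le q+\beta g/(1-\beta)$. Since $\beta g=q^2$ and $q\ge18$,
$$T-1\le\frac{gz}{G}\cdot\frac{1/q+1/(1-q^{-2})}{(1-1/q)^2}\le\frac{gz}{G}\cdot\frac{1+2/q}{(1-1/q)^2}\le\Bigl(1+\frac5q\Bigr)\frac{gz}{G}.\qquad\square$$

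Next we state what is required of the labelling. Order the heavy objects by increasing weight, breaking ties by position. Write $\preceq$ for this order and $\mathrm{rk}(i)\in[m]$ for the rank of $i$. The *group* of $i$ is $\lceil k\,\mathrm{rk}(i)/m\rceil$. Each group has at least $G=\lfloor m/k\rfloor$ members. Our requirement is:
$$\text{the label differs from the group for at most }\delta m\text{ objects.} \tag{4}$$

**Theorem 4.2.** *If $m\ge m_0$ and (4) holds, then $b\le(1+\varepsilon)\,\mathrm{opt}$.*

**Proof.** Let $N$ be the number of rounds. Since $Nkg\le m$, we have $Ng\le G$. Call a round *clean* if label and group agree for all its objects. We count three kinds of bins.

In a clean round, $v_j$ is at most the weight of any member of group $j+1$. Take an optimal solution and, for each $j<k$, replace $G$ members of group $j+1$ by copies of $v_j$. This shows that Theorem 4.1 applies with $z=\mathrm{opt}$. Including the singletons from $R_k$, the clean rounds use at most
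$$N\Bigl(1+g+\Bigl(1+\frac5q\Bigr)\frac{g\cdot\mathrm{opt}}{G}\Bigr)\le\frac{2m}{q^2}+\Bigl(1+\frac5q\Bigr)\mathrm{opt}$$
bins.

By (4), at most $\delta m$ rounds are not clean. They use at most $\delta m\cdot kg=m/q^2$ bins.

Finally, (4) gives $|C_j|\ge G-\delta m$ for all $j$. Since $N=\min_j\lfloor|C_j|/g\rfloor$, we have $Ng>m/k-1-\delta m-g$. The number of singletons emitted after the rounds is therefore
$$m-Nkg<k+kg+k\delta m\le2q^6+m/q^6\le m/q^2,$$
where the last step uses $m\ge8q^{10}$.

Adding the three bounds and applying (3) gives $b\le(1+9/q)\,\mathrm{opt}\le(1+\varepsilon)\,\mathrm{opt}$. □

**Theorem 4.3.** *If (4) holds whenever $m\ge m_0$, then BinPackingScheme establishes (2). If First Fit Decreasing is replaced by exhaustive search, then in addition $|P|\le(1+\varepsilon)\,\mathrm{opt}+1$.*

**Proof.** We first bound $b$. For $m\ge m_0$, Theorem 4.2 gives $b\le(1+\varepsilon)\,\mathrm{opt}\le\frac32\mathrm{opt}$. For $m<m_0$ we have $b<8q^{10}$, and $b\le\frac32\mathrm{opt}$ because First Fit Decreasing has absolute factor 3/2 [16]. Exhaustive search even gives $b\le\mathrm{opt}$. This settles the case $|P|=b$.

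Otherwise Theorem 3.1 gives
$$|P|<\frac{\mathrm{opt}}{1-1/q}+1\le(1+\varepsilon)\,\mathrm{opt}+1.$$
If $\mathrm{opt}\ge2$, then $\mathrm{opt}/(1-1/q)\le\frac43\mathrm{opt}\le\lfloor\frac32\mathrm{opt}\rfloor$, so $|P|\le\frac32\mathrm{opt}$. If $\mathrm{opt}=1$, then $b\le1$ and the first bin receives all objects. □

## 5. The final constant workspace version of the algorithm

Assume $m\ge m_0$. It remains to find a labelling with property (4) whose sequences $C_j$ can be generated by forward heads. We use the following result, which is Theorem 1.2 of the arXiv version of [5] together with the construction preceding it.

**Theorem 5.1** (Bourgain and Yehudayoff). *There are a constant $\kappa>0$ and a finite family $\Psi$ of increasing Möbius maps with rational coefficients, closed under inverses, with the following properties. Each $\psi\in\Psi$ is defined on the closed interval $J_\psi=[0,1]\cap\psi^{-1}([0,1])$. For every measurable $X\subseteq[0,1]$ of measure $|X|\le\frac12$,*
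$$\Bigl|\bigcup_{\psi\in\Psi}\psi(X\cap J_\psi)\Bigr|\ge(1+\kappa)|X|.$$

We may take $\kappa$ rational and at most 1. We now discretize $\Psi$, along the lines indicated in [5].

Let the integer $\Lambda$ be a Lipschitz constant for all $\psi\in\Psi$. Extend each $\psi$ to a continuous map $\bar\psi$ on $[0,1]$ that is constant on either side of $J_\psi$. Let $F$ consist of the identity on $[m]$ and the maps
$$i\mapsto\max\bigl(1,\min(m,\lfloor m\bar\psi(i/m)\rfloor+s)\bigr),\qquad\psi\in\Psi,\quad s\in\mathbb Z,\quad |s|\le\Lambda+1.$$
These maps are non-decreasing and can be evaluated in constant time. Their number is at most the absolute constant $D=|\Psi|(2\Lambda+3)+1$.

Let $H$ be the graph on $[m]$ in which distinct $i$ and $j$ are adjacent if $j=f(i)$ and $i=f'(j)$ for some $f,f'\in F$. Its degrees are at most $D$.

**Theorem 5.2.** *Every $A\subseteq[m]$ with $|A|\le m/2$ is joined to its complement by at least $\kappa|A|$ edges of $H$.*

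**Proof.** Let $Q_i=[(i-1)/m,\,i/m]$. Suppose that $x\in Q_i\cap J_\psi$ and $\psi(x)\in Q_j$. Then $|j-m\psi(x)|\le1$ and $|m\psi(x)-m\bar\psi(i/m)|\le\Lambda$, so
$$\bigl|j-\lfloor m\bar\psi(i/m)\rfloor\bigr|<\Lambda+2.$$
Hence $j=f(i)$ for some $f\in F$. The same argument for $\psi^{-1}$ gives $i=f'(j)$ for some $f'\in F$. Thus $i$ and $j$ are equal or adjacent.

Apply Theorem 5.1 to $X=\bigcup_{i\in A}Q_i$. The union of the images meets at least $(1+\kappa)|A|$ intervals $Q_j$. At least $\kappa|A|$ of these $j$ lie outside $A$, and each of them has a neighbour in $A$. □

The discrete Cheeger inequality [13] states that, for a graph with this expansion and degrees at most $D$, the second smallest eigenvalue of the Laplacian $L$ is at least $\kappa^2/(2D)$. All eigenvalues of $L$ lie in $[0,2D]$. So $M=I-L/(2D)$ is a symmetric stochastic matrix with positive diagonal. On the vectors orthogonal to the constants, its norm is at most
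$$\lambda=1-\frac{\kappa^2}{4D^2}<1.$$

Put $p=4/\delta$ and $\ell=kp=4q^{10}$, so that $m\ge2\ell$. Let $t$ be the least integer with $4\ell^3\lambda^{2t}\le\delta/4$. Then $t=O(\log q)$. We define
$$\rho(i)=\sum_{j\preceq i}M^t(i,j),\qquad \mathrm{label}(i)=\lceil k\rho(i)\rceil. \tag{5}$$
In words, $\rho(i)$ is the probability that a random walk of length $t$ from $i$ ends at an object of at most the same rank. The program computes this number exactly and uses no randomness. Since $0<\rho(i)\le1$, the labels lie in $[k]$.

**Theorem 5.3.** *The labelling (5) has property (4).*

**Proof.** For $0\le a\le\ell$ let $T_a=\{i:\mathrm{rk}(i)\le am/\ell\}$ and $\varphi_a=M^t\mathbf 1_{T_a}$. The norm bound gives
$$\sum_{i\in[m]}\bigl(\varphi_a(i)-|T_a|/m\bigr)^2\le\lambda^{2t}m.$$
Call $i$ *exceptional* if $\bigl|\varphi_a(i)-|T_a|/m\bigr|\ge1/(2\ell)$ for some $a\in[\ell]$. There are at most $\ell\cdot4\ell^2\lambda^{2t}m\le\delta m/4$ exceptional objects.

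The number $|T_a|/m$ differs from $a/\ell$ by at most $1/m\le1/(2\ell)$. Hence every non-exceptional $i$ satisfies
$$|\varphi_a(i)-a/\ell|<1/\ell\qquad\text{for }0\le a\le\ell. \tag{6}$$

Each layer $T_a\setminus T_{a-1}$ has at most $m/\ell+1\le3m/(2\ell)$ members. So the $2k$ layers with $a\equiv0$ or $1\pmod p$ contain at most $3m/p=3\delta m/4$ objects.

Now let $i$ be a non-exceptional member of any other layer. Write its layer number as $a=(j-1)p+s$ with $2\le s\le p-1$. Since $(a-1)/p<k\,\mathrm{rk}(i)/m\le a/p$, the group of $i$ is $j$. From $T_{a-1}\subseteq\{i':i'\preceq i\}\subseteq T_a$ we get $\varphi_{a-1}(i)\le\rho(i)\le\varphi_a(i)$. By (6),
$$j-1\le\frac{a-2}{p}<k\rho(i)<\frac{a+1}{p}\le j.$$
Hence the label of $i$ is $j$ as well. □

**Theorem 5.4.** *The heavy objects can be enumerated in input order, together with their labels (5), using $q^{O(1)}$ heads and registers and $nq^{O(1)}$ steps.*

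**Proof.** We use one head for each sequence $(f_1,\dots,f_t)\in F^t$, which makes at most $D^t=q^{O(1)}$ heads. Each has a counter for the heavy objects it has passed. For $i=1,\dots,m$ in turn, we place this head on the heavy object
$$f_t(\cdots f_1(i)\cdots).$$
A composition of non-decreasing maps is non-decreasing. So every head only advances, and it does so at most $n$ times in total.

Since $F$ contains the identity, every vertex within distance $t$ of $i$ in $H$ is now under a head. This includes $i$ itself and the whole support of row $i$ of $M^t$. The entries of that row are integer multiples of $(2D)^{-t}$. They depend only on $i$, $m$ and $t$, and can be computed in $q^{O(1)}$ steps by evaluating the maps in $F$. Comparing the objects under the heads with object $i$ then gives $\rho(i)$. □

**Proof of Theorem 2.1.** We run $k$ copies of this enumeration, each with its own heads. Copy $j$ discards all objects whose label is not $j$, and is resumed whenever the next object of $C_j$ is requested. The labels are therefore recomputed and never stored.

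Three further heads count the heavy objects, load them if $m<m_0$, and deliver the light objects. There are at most $m$ rounds, each of which takes $q^{O(1)}$ steps and registers in PackRound. For $m<m_0$, First Fit Decreasing takes $q^{O(1)}$ steps and exhaustive search takes $2^{q^{O(1)}}$ steps, both with $q^{O(1)}$ registers. This proves the resource bounds. Correctness follows from Theorems 4.3 and 5.3. □

## 6. Two lower bounds

Our program reads each object many times, whereas the algorithm of [4] takes each object once from one of two fixed classes. We now show that the second approach cannot be improved by using more classes.

A *class algorithm* is based on an arbitrary fixed map $\chi$ from $(0,1]$ to a finite set. The objects are placed in queues according to $\chi(w(u))$, in input order. The algorithm is told the lengths of the queues. It may remove the first object of any non-empty queue, and only then learns its weight. A removed object is *pending* until it belongs to a closed bin. Pending objects may be rearranged freely, and time and memory are unlimited.

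If its non-deterministic choices follow the input order, the algorithm of [4] is a class algorithm with two queues and at most five pending objects of weight above 1/3.

The instances in this section consist of *small* objects of weight $x$ and *large* objects of weight $1-x'$, with $x,x'\in(\frac13,\frac12)$. Two such objects fit together if and only if $x\le x'$. A bin holds at most two objects, at most one of which is large. We call it *mixed* if it holds one of each kind. A solution with $\mu$ mixed bins for $N$ large and $N$ small objects has
$$|P|\ge N+(N-\mu)/2. \tag{7}$$

**Theorem 6.1.** *Let $1\le K\le N$. Suppose that, on instances with $2N$ objects, a deterministic class algorithm never has more than $K$ pending objects of weight above 1/3. Then on some such instance*
$$N\le\mathrm{opt}\le N+\lceil\sqrt{KN}\,\rceil\qquad\text{and}\qquad|P|\ge\tfrac32N-\sqrt{KN}.$$
*In particular, if $K=o(N)$, its asymptotic factor is at least 3/2.*

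**Proof.** Choose an infinite set $X\subseteq(\frac13,\frac12)$ on which the pair $(\chi(x),\chi(1-x))$ is constant.

If the two classes coincide, fix $x\in X$ and take $N$ objects of weight $1-x$ followed by $N$ objects of weight $x$. Then $\mathrm{opt}=N$. The large object of any mixed bin is pending when the first small object is removed. Hence $\mu\le K$, and (7) proves the claim.

Otherwise we put $N$ large objects into one queue and $N$ small objects into the other, and fix their weights as they are removed. Let $T=\lceil\sqrt{KN}\,\rceil$. Divide the run into $E=\lceil2N/T\rceil$ *epochs* of $T$ removals, the last possibly shorter. Let $d_e$ be the number of small objects minus the number of large objects removed before epoch $e$.

Fix a strictly increasing map $\xi$ from the lexicographically ordered set $\{-N,\dots,N\}\times[E]\times\{0,1\}$ to $X$. In epoch $e$, large objects receive weight $1-\xi(d_e,e,0)$ and small objects receive weight $\xi(d_e,e,1)$. Since the algorithm is deterministic, this defines an instance.

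A large and a small object from the same epoch do not fit together. So each mixed bin contains an object that is pending at one of the $E-1$ changes of epoch. Thus $\mu\le K(E-1)\le2\sqrt{KN}$, and (7) gives the bound on $|P|$.

To bound opt, arrange the epochs by decreasing $(d_e,e)$. A small object fits with every large object whose epoch precedes its own in this arrangement.

We claim that every initial segment $I$ of the arrangement contains at least as many large objects as small ones. The surplus of small objects in epoch $e$ is $d_{e+1}-d_e$. Since $d_{E+1}=d_1=0$, we may read the indices cyclically. If $I$ contains all epochs, its surplus is 0. Otherwise $I$ splits into maximal cyclic runs of consecutive epochs. A run that starts with $e\in I$ and is followed by $f\notin I$ has surplus $d_f-d_e$. This is at most 0, because $e$ precedes $f$ in the arrangement. The claim follows.

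Number the objects of each kind along the arrangement, and let $1\le s\le N-T$. The epochs preceding that of the $(s+T)$th small object contain at least $s$ small objects, and hence at least $s$ large ones. So this small object fits with the $s$th large object. Giving the first $T$ small objects their own bins shows $\mathrm{opt}\le N+T$. The large objects alone show $\mathrm{opt}\ge N$. □

We return to the model of Section 2 and show that the number of heads must grow polynomially in $1/\varepsilon$. The proof adapts the argument of Yao and Rivest [17] on pairs of heads.

**Theorem 6.2.** *In the model of Section 2, a program with $h$ heads and a constant number $s$ of registers has asymptotic factor at least $1+1/(h^2-h+2)$.*

**Proof.** Let $\nu=\binom h2+1$ and $\frac13<x_1<\dots<x_\nu<\frac12$. Consider the list
$$L_1,\dots,L_\nu,S_\nu,\dots,S_1,$$
where block $L_i$ has $r$ objects of weight $1-x_i$ and block $S_i$ has $r$ objects of weight $x_i$. Then $\mathrm{opt}=\nu r$.

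Suppose one head is in $L_i$ while another is in $S_i$. From then on, the first can visit $L_j$ only for $j\ge i$, and the second can visit only blocks $S_j$ with $j\le i$. So each pair of heads occupies $L_i$ and $S_i$ simultaneously for at most one $i$. By the choice of $\nu$, there is an $i$ for which no pair ever does.

A head leaves a block at most $2\nu h$ times in total. If a bin contains objects from both $L_i$ and $S_i$, then such a move occurs between the moments at which the two are copied from the list. During that move, the earlier object is in a register or an open bin. At most $2s$ objects are held in this way at any time, so there are at most $4\nu hs$ such bins.

Apart from these bins, the $(\nu-i+1)r$ objects of $S_i,\dots,S_\nu$ can form mixed bins only with the $(\nu-i)r$ objects of $L_{i+1},\dots,L_\nu$. By (7),
$$|P|\ge\nu r+r/2-2\nu hs.$$
Letting $r\to\infty$ gives the factor $1+1/(2\nu)$, as claimed. □

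## 7. Concluding remarks

We have shown that linear time, constant workspace and forward reading suffice for a deterministic asymptotic approximation scheme, and that the absolute factor 3/2 can be kept. We have also shown that the algorithm of Berghammer and Reuter is asymptotically optimal among deterministic class algorithms with a bounded buffer and boundedly many open bins. This optimality needs no assumption such as P ≠ NP.

The two versions of Theorem 2.1 are unlikely to merge. An additive term 1 in time polynomial in $n$ and $1/\varepsilon$ would yield $\mathrm{opt}+1$ bins in polynomial time. By the recent preprint [14], this would imply P = NP.

Unlike the algorithm of [4], our scheme is not practical. The degrees of its polynomials depend on the expander of [5], and we have not tried to reduce them. We do not know the least number of heads with which a deterministic program can beat 3/2 in constant workspace. For two heads that may read the same objects, Theorem 6.1 does not apply and Theorem 6.2 gives only 5/4. We also do not know whether 3/2 can be beaten deterministically without expanders.
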